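# Primal Convergence in the Mean of Augmented Lagrangian Methods with Kernels of Negative Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the primal sequence of the generalized augmented Lagrangian method with Bregman distances, for convex programs with a saddle point. Without further assumptions on the problem, the available results establish optimality only for averages of the iterates. We consider kernels of negative order, which blow up at zero like an inverse power. We assume that the subproblems have solutions and that the penalty parameters are not summable. We prove that the objective and constraint values at the iterates themselves converge in the weighted mean, and hence along a set of weighted density one. Their limits are the optimal value and a nonpositive vector independent of the starting point. No strict complementarity, smoothness of the data or boundedness of the iterates is required. If the parameters grow geometrically, these values converge along the whole sequence. For pure power kernels we give an explicit bound on the infeasibility, valid also for semidefinite constraints.

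The result is sharp in two respects. When the partial sums of the parameters have bounded successive ratios, convergence in the mean can fail for every kernel which is finite at zero, and for the logarithmic kernel. When these ratios tend to one, infeasible cluster points can occur for every kernel of negative order.

## 1 Introduction

Generalized augmented Lagrangian methods arise when the proximal point method with a Bregman distance is applied to the dual of a convex program. Their primal iterates are much harder to analyze than their multipliers. The derivative of the kernel diverges at zero, so the multiplier update does not show that a constraint with vanishing multiplier is satisfied in the limit.

Iusem [7] obtained two results for this method, which he calls GALB. If every primal-dual solution is strictly complementary, then all cluster points of the primal sequence are optimal ([7], Theorem 9(i)). Without that assumption, if the primal sequence is bounded, then the cluster points of its weighted averages are optimal ([7], Theorem 10). He left open what happens to the iterates themselves. The second result does not exclude that all of them stay far from the feasible set.

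Here we show that the answer is governed by a number attached to the kernel, which we call its order. The entropy has order 1, the logarithmic barrier has order 0, and $1/y$ has order $-1$. Our main result, Theorem 2, concerns kernels of negative order. Under the assumptions on the problem and the iterates made in Theorem 10 of [7], it shows that the *average of the distances* from the iterates to the solution set tends to zero. That theorem gives this only for the *distance from the average*. We also identify the limit of the constraint values, and convergence of the values requires no bounds on the iterates or the parameters.

Like the logarithmic kernel in Example 9 of [7], our kernels are infinite at zero, so they are not Bregman functions in the strict sense. We prove that this change of kernel is necessary. Adding an arbitrarily small inverse power to the entropy is enough to achieve it.

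Section 2 describes the method and earlier work, and Section 3 introduces the order of a kernel. Sections 4 and 5 analyze the dual and primal sequences. Section 6 gives an explicit bound for power kernels. Section 7 shows that the hypotheses are sharp, and Section 8 lists some iterative formulae.

## 2 Generalized Augmented Lagrangians with Bregman Distances

Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and write $f=(f_1,\dots,f_m)$. Problem $(P)$ is
$$\min f_0(x)\quad\text{s.t.}\quad f(x)\le 0 .$$
Its Lagrangian is $L(x,y)=f_0(x)+\langle y,f(x)\rangle$. The dual problem maximizes $\psi(y)=\inf_xL(x,y)$ over $\mathbb R^m_+$. The solution sets are $S_P^*$ and $S_D^*$.

*We assume throughout that $L$ has a saddle point.* Let $f^*$ be the common optimal value. The closed convex function $F=f^*-\psi$ is nonnegative on $\mathbb R^m_+$, where it vanishes exactly on $S_D^*$.

A *kernel* is a strictly convex, continuously differentiable function $h:(0,\infty)\to\mathbb R$ with $h'(0+)=-\infty$. We use the distance generated by $\sum_i h(y_i)$. The summands of the separable Bregman functions in [7] are kernels with a finite limit at zero.

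The range of $-h'$ is an interval $(s_0,\infty)$ with $s_0\ge-\infty$. Let $Y:(s_0,\infty)\to(0,\infty)$ be the decreasing inverse of $-h'$, and put
$$U(s)=\inf_{y>0}\{h(y)+sy\},\qquad \mathcal U(v)=\sum_{i=1}^mU(v_i).$$
The function $U$ is concave and upper semicontinuous. It satisfies $U'=Y$ on $(s_0,\infty)$ and equals $-\infty$ to the left of $s_0$. Scalar functions act on vectors componentwise.

Given $y^0>0$ and parameters $\gamma_k>0$, GALB sets $v^0=-h'(y^0)$ and computes, for $k\ge1$,
$$x^k\in\operatorname{argmin}_x\Big\{f_0(x)-\gamma_k^{-1}\,\mathcal U\big(v^{k-1}-\gamma_kf(x)\big)\Big\},\tag{1}$$
$$v^k=v^{k-1}-\gamma_kf(x^k),\qquad y^k=Y(v^k).\tag{2}$$
These are formulae (60)–(61) of [7] with $\lambda_{k-1}=1/\gamma_k$. We write $t_0=0$ and
$$t_k=\sum_{l=1}^k\gamma_l,\qquad \bar x^k=\frac1{t_k}\sum_{l=1}^k\gamma_lx^l,\qquad u^k=f(x^k),\qquad \sigma^k=\frac{v^k}{t_k},\qquad F_k=F(y^k).$$
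*We assume throughout that $t_k\to\infty$.* The *weight* of a finite set of indices is the sum of the corresponding $\gamma_l$. The *density* of a set $K$ is the limit of the weight of $K\cap\{1,\dots,k\}$ divided by $t_k$. Its *upper density* is the corresponding upper limit.

GALB is due to Eckstein [5]. Results on $\{\bar x^k\}$ were obtained in [13] for the entropy and in [9] and [7] for general Bregman functions. Rates for averages appear in [14] and, for an inexact variant with primal regularization, in [10]. For the proximal method with linear constraints, averaged multipliers converge to a center of the dual optimal set under conditions on the kernel [8]. The closest result without averaging that we know is [3], which proves convergence of these multipliers for linear programming and a suitable family of kernels. For logarithmic barriers, [4] gives sharp rates for the objective values of the proximal method, which correspond here to $F_k$.

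The next facts are standard. We include a proof because $h$ may be infinite at zero.

**Proposition 1.**

i) *If $x^1,\dots,x^k$ exist, then $y^k$ is well defined, $x^k$ minimizes $L(\cdot,y^k)$, $F_k\le F_{k-1}$, and*
$$F_k-F(y)\le\langle u^k,y-y^k\rangle\quad(y\ge0),\tag{3}$$
$$\langle v^k-v,y^k\rangle\le\mathcal U(v^k)-\mathcal U(v)\quad(v\in\mathbb R^m).\tag{4}$$

ii) *If $S_P^*$ is bounded, then $x^k$ exists for all $k$.*

*Proof.* Take $x^*\in S_P^*$ and assume inductively that $v_i^{k-1}>s_0$ for all $i$. Then $v_i^{k-1}-\gamma_kf_i(x^*)>s_0$, so the minimand in (1) is finite at $x^*$.

i) The minimand is finite at $x^k$, so $v_i^k\ge s_0$. Suppose that equality holds for some $i$. Since $Y(s_0+)=\infty$, the minimand has directional derivative $-\infty$ at $x^k$ towards $x^*$, which is impossible. Thus $y^k$ is defined, and the chain rule gives $0\in\partial_xL(x^k,y^k)$.

Consequently $\psi(y)\le L(x^k,y)=\psi(y^k)+\langle u^k,y-y^k\rangle$, which is (3). Taking $y=y^{k-1}$ and using $\gamma_ku^k=h'(y^k)-h'(y^{k-1})$ gives $F_k\le F_{k-1}$. Inequality (4) expresses concavity of $\mathcal U$.

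ii) Let $d\ne0$. Since $S_P^*$ is bounded, one of $f_0,\dots,f_m$ has positive recession slope in the direction $d$. Hence $L(x^*+rd,y)\to\infty$ as $r\to\infty$, for a suitable $y>0$. By the definition of $U$, the minimand is at least $L(\cdot,y)$ minus a constant. It therefore has no direction of recession, and attains its minimum ([11], Theorem 27.2). ∎

## 3 The Order of a Kernel

**Definition 1.** A kernel $h$ has *order* $\beta\in(-\infty,1]$ if it is twice continuously differentiable, $h''>0$, $h''$ is bounded on $[1,\infty)$, and
$$\lim_{y\to0^+}\frac{y\,h''(y)}{h'(y)}=\beta-1 .$$
When $\beta<1$ we put $a=1/(1-\beta)$ and $q=1-a$.

The kernels $y\log y$, $y-y^\beta$ and $-\log y$ of Examples 7–9 in [7] have orders $1$, $\beta\in(0,1)$ and $0$. For $p>0$, the kernel $y^{-p}$ has order $-p$. Negative order means that $a,q\in(0,1)$. The following lemma collects elementary facts of the kind used in the theory of regular variation.

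**Lemma 1.** *Let $h$ have order $\beta<1$, and let $t\to\infty$.*

i) *Uniformly for $r$ in compact subsets of $(0,\infty)$,*
$$Y(rt)/Y(t)\to r^{-a},\qquad t\,|Y'(rt)|/Y(t)\to a\,r^{-a-1}.$$

ii) *For each $M>0$ there is $c>0$ such that, for large $t$, $|Y'(s)|\ge cY(t)/t$ for all $s\in(s_0,Mt]$.*

iii) *If $\beta<0$, then $U(t)\sim tY(t)/q\to\infty$. Moreover $U(rt)/U(t)\to r^q$ uniformly for $r$ in compact subsets of $(0,\infty)$.*

*Proof.* Since $Y'=-1/h''(Y)$, Definition 1 gives $sY'(s)/Y(s)\to-a$. Integration from $t$ to $rt$ gives the first limit in (i), and the second follows from it.

Choose $s_1>\max\{s_0,0\}$ such that $|Y'(s)|\ge aY(s)/(2s)$ for $s\ge s_1$. On $[s_1,Mt]$ this is at least $aY(Mt)/(2Mt)$. On $(s_0,s_1]$, $|Y'|$ is bounded away from zero, because $h''$ is bounded on $[Y(s_1),\infty)$. Together with (i), this proves (ii).

Finally, $(tY(t))'=(q+o(1))Y(t)$. If $q>0$, it follows that $tY(t)\to\infty$. L'Hôpital's rule and (i) then give (iii). ∎

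## 4 Convergence Analysis for the Dual Sequence

In this section and the next, $h$ has negative order and $x^k$ exists for all $k$. Define
$$\Sigma=\{s\in\mathbb R^m_+:\ \langle s,y\rangle\le F(y)\text{ for all }y\ge0\}.$$
This set is closed and convex. It contains $-f(x)$ for every $x\in S_P^*$, because $\psi(y)\le L(x,y)$. It is bounded, because $y^1>0$ and $F_1<\infty$. Hence the strictly concave function $\sum_is_i^q$ has a unique maximizer $s^*$ on $\Sigma$, which depends only on the problem and on $\beta$. We put
$$\Gamma=\sum_i(s_i^*)^q,\qquad G_k=F_k-\langle s^*,y^k\rangle\ge0 .$$

**Lemma 2.** *The sequence $\{\sigma^k\}$ is bounded, its cluster points belong to $\Sigma$, and $\limsup_k\mathcal U(v^k)/t_k\le0$.*

*Proof.* By (2), (3), (4) and $F_l\ge0$, for $y\ge0$ we have
$$\langle v^l-v^{l-1},y\rangle\le\gamma_lF(y)+\mathcal U(v^l)-\mathcal U(v^{l-1}).$$
Summation gives
$$\langle v^k,y\rangle-\mathcal U(v^k)\le t_kF(y)+\langle v^0,y\rangle-\mathcal U(v^0).\tag{5}$$
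For $\varepsilon,M>0$, the definition of $U$ yields
$$U(s)\le\varepsilon s^+-Ms^-+\max\{h(\varepsilon),h(M)\},\tag{6}$$
where $s^\pm=\max\{\pm s,0\}$. Take $y=y^1$, $\varepsilon<\min_iy_i^1$ and $M>\max_iy_i^1$. Then
$$\sum_i\big[(y_i^1-\varepsilon)(\sigma_i^k)^++(M-y_i^1)(\sigma_i^k)^-\big]\le F_1+o(1).$$
Thus $\{\sigma^k\}$ is bounded. Its cluster points are nonnegative, since $M$ is arbitrarily large. Since $\varepsilon$ is arbitrarily small, (6) gives the last assertion. Dividing (5) by $t_k$ now shows that the cluster points lie in $\Sigma$. ∎

The first limit in the next theorem is analogous to the limits of averaged multipliers in [8], of penalty trajectories in [1], and of average throughputs under gradient scheduling in [12].

**Theorem 1.** *If $h$ has negative order and $x^k$ exists for all $k$, then*
$$\sigma^k\to s^*,\qquad F_k/Y(t_k)\to\Gamma,\qquad G_k/Y(t_k)\to0 .$$
*In particular, every cluster point of $\{y^k\}$ belongs to $S_D^*$.*

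*Proof.* For $t\in(t_{l-1},t_l]$, define
$$w(t)=v^{l-1}+(t-t_{l-1})s^*.\tag{7}$$
For $l\ge2$, $w(t)/t$ is a convex combination of $\sigma^{l-1}$ and $s^*$. By Lemma 2 it stays bounded as $t\to\infty$, and its cluster points lie in $\Sigma$. We claim that
$$\liminf_{t\to\infty}\ \langle s^*,Y(w(t))\rangle/Y(t)\ge\Gamma.\tag{8}$$

Consider a sequence of values of $t$ along which $w(t)/t\to s\in\Sigma$, and let $N=\{i:s_i^*>0\}$. If $s_i=0$ for some $i\in N$, the quotient in (8) tends to infinity, by Lemma 1(i) and monotonicity of $Y$. Otherwise it tends to $\sum_{i\in N}s_i^*s_i^{-a}$. Concavity of the $q$-th power gives $(s_i^*)^q\le as_i^q+qs_i^*s_i^{-a}$. Summing over $N$ and using $\sum_is_i^q\le\Gamma$, we obtain
$$\Gamma\le a\Gamma+q\sum_{i\in N}s_i^*s_i^{-a}.$$
This proves (8).

Fix $y^*\in S_D^*$. By (3) with $y=y^*$, and then by (4),
$$\gamma_lG_l+\langle v^l-v^{l-1},y^*\rangle\le\langle v^l-w(t_l),y^l\rangle\le\mathcal U(v^l)-\mathcal U(w(t_l)).$$
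Also,
$$\mathcal U(w(t_l))=\mathcal U(v^{l-1})+\int_{t_{l-1}}^{t_l}\langle s^*,Y(w(t))\rangle\,dt.$$
We sum over $l$ and use (8), $U'=Y$ and $U(t_k)\to\infty$. The result is
$$\sum_{l=1}^k\gamma_lG_l+(\Gamma-o(1))\,U(t_k)\le\sum_i\big[U(v_i^k)-y_i^*v_i^k\big].\tag{9}$$

Fix $s_1>\max\{s_0,0\}$. For $s\le s_1$ we have $U(s)-y_i^*s\le h(y_i^*+1)+s_1$. For $s\ge s_1$ we have $U(s)-y_i^*s\le U(s)$. Hence the right hand side of (9) is at most a constant plus $\sum_iU(\max\{v_i^k,s_1\})$.

Take any subsequence along which $\sigma^k\to s\in\Sigma$. By Lemma 1(iii) and monotonicity of $U$, the last sum divided by $U(t_k)$ tends to $\sum_is_i^q$. Since $G_l\ge0$, (9) forces $\sum_is_i^q\ge\Gamma$, so $s=s^*$. Therefore $\sigma^k\to s^*$, and (9) gives
$$\sum_{l=1}^k\gamma_lG_l=o\big(t_kY(t_k)\big).\tag{10}$$

By Lemma 1(i), $\langle s^*,y^k\rangle/Y(t_k)\to\Gamma$. Fix $\varepsilon\in(0,1)$. The indices $l\le k$ with $t_l\ge(1-\varepsilon)t_k$ have weight at least $\varepsilon t_k$. By (10), one of them satisfies $G_l=o(Y(t_k))$. For this index,
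$$F_k\le F_l=G_l+\langle s^*,y^l\rangle\le\big(\Gamma(1-\varepsilon)^{-a}+o(1)\big)Y(t_k).$$
Since $\varepsilon$ is arbitrary and $G_k\ge0$, the other two limits follow. The last assertion holds because $F$ is closed and $F_k\to0$. ∎

## 5 Convergence Analysis for the Primal Sequence

The limit $\sigma^k\to s^*$ concerns only averages of the vectors $f(x^k)$. The estimate of $G_k$ contains more information. Oscillations of $f(x^k)$ around $-s^*$ force a decrease of $G_k$, and $G_k$ is too small to allow many of them. This leads to our main result.

**Theorem 2.** *Assume that $L$ has a saddle point, $t_k\to\infty$, $h$ has negative order, and $x^k$ exists for all $k$. Then*
$$\lim_{k\to\infty}\frac1{t_k}\sum_{l=1}^k\gamma_l\Big(|f_0(x^l)-f^*|+\|f(x^l)+s^*\|\Big)=0 .\tag{11}$$

*Proof.* Put $e^l=u^l+s^*$, and let $e(t)=e^l$ on $(t_{l-1},t_l]$. Its primitive $E(t)=\int_0^te$ satisfies $E(t_l)=t_ls^*-v^l+v^0$. By Theorem 1,
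$$\max\{\|E(t_l)\|:t_l\le2T\}=o(T)\qquad(T\to\infty).\tag{12}$$
We first prove that
$$\sum_{l:\ T<t_l\le2T}\gamma_l\|e^l\|=o(T).\tag{13}$$
Suppose that the sum is nonempty, with first index $l_0$ and last index $l_1$. Its first term is $\|E(t_{l_0})-E(t_{l_0-1})\|=o(T)$. The other terms add up to $\int_J\|e\|$, where $J=[t_{l_0},t_{l_1}]\subset[T,2T]$.

Let $l_0<l\le l_1$. By (3) with $y=y^{l-1}$,
$$G_{l-1}-G_l\ge\langle e^l,y^l-y^{l-1}\rangle=\langle e^l,y^l-Y(w(t_l))\rangle-\langle e^l,y^{l-1}-Y(w(t_l))\rangle,\tag{14}$$
with $w$ as in (7). We have $v^l=w(t_l)-\gamma_le^l$. The components of $v^l$ and $w(t_l)$ are at most $MT$, for some $M$ independent of $T$. The mean value theorem and Lemma 1(ii) give
$$\langle e^l,y^l-Y(w(t_l))\rangle\ge c\,\frac{Y(T)}T\,\gamma_l\|e^l\|^2.\tag{15}$$

For the last term in (14), observe that
$$y_i^{l-1}-Y(w_i(t_l))=\int_{t_{l-1}}^{t_l}s_i^*\,|Y'(w_i(t))|\,dt .$$
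This vanishes when $s_i^*=0$, in which case we put $d_i=0$. When $s_i^*>0$, put $d_i=a(s_i^*)^{-a}$. Since $w(t)/t\to s^*$, Lemma 1(i) shows that the integrand equals
$$\frac{Y(T)}T\big(d_i(t/T)^{-a-1}+o(1)\big),$$
uniformly on $J$.

Now sum (14) over $l$, use (15) and $G_{l_1}\ge0$, and multiply by $T/Y(T)$. We get
$$c\int_J\|e\|^2\le\frac{T\,G_{l_0}}{Y(T)}+\int_J\langle d,e(t)\rangle\,(t/T)^{-a-1}dt+o(1)\int_J\|e\|.\tag{16}$$
The first term on the right is $o(T)$ by Theorem 1. By (12), the piecewise affine function $E$ is $o(T)$ uniformly on $J$. The function $(t/T)^{-a-1}$ is monotone on $J$, with values in $(0,1]$. Integration by parts therefore shows that the second term is $o(T)$ too.

Since $\|e\|\le1+\|e\|^2$, (16) yields $\int_J\|e\|^2=o(T)$. The Cauchy–Schwarz inequality gives (13). Adding (13) for $T=t_k/2,\ t_k/4,\dots$, down to a fixed large threshold, we obtain
$$\sum_{l=1}^k\gamma_l\|e^l\|=o(t_k).\tag{17}$$

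It remains to treat the objective. By Proposition 1,
$$f_0(x^l)-f^*=-F_l-\langle y^l,u^l\rangle.\tag{18}$$
Hence (2), (4) and Lemma 2 give
$$\sum_{l=1}^k\gamma_l\big(f_0(x^l)-f^*\big)\le\mathcal U(v^k)-\mathcal U(v^0)\le o(t_k).\tag{19}$$
On the other hand, for $y^*\in S_D^*$ we have $L(x^l,y^*)\ge f^*$, so
$$\big(f_0(x^l)-f^*\big)^-\le\|y^*\|\,\|(u^l)^+\|.\tag{20}$$
Since $\|(u^l)^+\|\le\|e^l\|$ and $|r|=r+2r^-$, (11) follows from (17), (19) and (20). ∎

Let $X^*=\{x\in S_P^*:f(x)=-s^*\}$.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

i) *There is a set $K$ of density one along which*
$$f_0(x^k)\to f^*,\qquad f(x^k)\to-s^*,\qquad\langle y^k,f(x^k)\rangle\to0 .$$
*All cluster points of $\{x^k\}_{k\in K}$ belong to $X^*$.*

ii) *If $\liminf_k\gamma_k/t_k>0$, then $K$ can be taken to contain all indices.*

iii) *If either $\{x^k\}$ or $S_P^*$ is bounded, then $X^*$ is nonempty and is the set of maximizers of $\sum_i(-f_i)^q$ on $S_P^*$. Moreover,*
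$$\operatorname{dist}(\bar x^k,X^*)\le\frac1{t_k}\sum_{l=1}^k\gamma_l\operatorname{dist}(x^l,X^*)\to0 .$$

*Proof.* i) We use the classical argument of Koopman and von Neumann. Let $\epsilon_l$ be the expression in parentheses in (11), and put
$$M_k=\sup_{j\ge k}\,t_j^{-1}\sum_{l\le j}\gamma_l\epsilon_l,\qquad K=\{k:\epsilon_k\le\sqrt{M_k}\}.$$
The sequence $M_k$ decreases to zero. Every $l\le k$ outside $K$ has $\epsilon_l>\sqrt{M_k}$, so these indices have weight at most $t_k\sqrt{M_k}$. Thus $K$ has density one, and $\epsilon_k\to0$ along $K$. The third limit follows from (18).

ii) By (11), $(\gamma_k/t_k)\epsilon_k\to0$.

iii) Let $g=\max\{0,\ f_0-f^*,\ f_1+s_1^*,\dots,f_m+s_m^*\}$. If $g(x)=0$, then $x\in S_P^*$ and $s^*\le-f(x)\in\Sigma$, so $-f(x)=s^*$. Thus $X^*$ is the zero set of $g$, and is closed and convex.

If $S_P^*$ is bounded, then $\max\{0,f_0-f^*,f_1,\dots,f_m\}$ has bounded level sets, and so does $g$. In both cases, therefore, $\{x^k\}_{k\in K}$ is bounded, and $X^*\ne\emptyset$ by (i). The description of $X^*$ then follows from the definition of $s^*$.

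For each $\varepsilon>0$ there is $C$ such that $\operatorname{dist}(x^l,X^*)\le\varepsilon+Cg(x^l)$ for all $l$. If $\{x^l\}$ is bounded, this follows from compactness. If $X^*$ is bounded, it follows from convexity, with
$$C=\varepsilon/\min\{g(x):\operatorname{dist}(x,X^*)=\varepsilon\}.$$
Now use $g(x^l)\le\epsilon_l$, (11) and convexity of the distance to $X^*$. ∎

Each $x^k$ minimizes $L(\cdot,y^k)$. Item (i) therefore shows that the usual stopping test on the Karush–Kuhn–Tucker residual is met after finitely many iterations, for every positive tolerance. Also, $s_i^*>0$ for every constraint which is inactive at some solution, because the $q$-th power has infinite slope at zero.

## 6 An Explicit Bound for Power Kernels

Let $h(y)=y^{-p}/p$ with $p>0$. Then $a=1/(1+p)$, $Y(s)=s^{-a}$ and $U(s)=s^q/q$. By Proposition 1, GALB satisfies
$$v^k=v^{k-1}-\gamma_kf(x^k)>0,\qquad y^k=(v^k)^{-a},\qquad x^k\in\operatorname{argmin}L(\cdot,y^k).\tag{21}$$
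These relations also make sense for a constraint $f(x)\preceq0$ with values in the symmetric matrices. In that case inequalities refer to the semidefinite order, $\langle y,u\rangle=\operatorname{tr}(yu)$, and powers and positive parts are spectral. For vectors, $\operatorname{tr}$ denotes the sum of the components.

The next proof combines (3) at a solution with (3) at the previous iterate, as is done for logarithmic barriers in [4]. We choose the weights to match the homogeneity of $h$.

**Theorem 3.** *In either the vector or the semidefinite case, suppose that $L$ has a saddle point $(x^*,y^*)$, that $v^0>0$, and that (21) holds for all $k\ge1$. Put*
$$W=t_1^a\big(F_1+\langle\sigma^1,y^*\rangle\big)+p^{-1}\operatorname{tr}\big[(\sigma^1)^q\big].$$
*Then*
$$\sum_{k\ge2}\frac{\gamma_k}{t_{k-1}}\,\|f(x^k)^+\|^2\le(1+p)\,W\,(pW)^{(2+p)/p},\tag{22}$$
*and $t_k^{-1}\sum_{l\le k}\gamma_l\big(|f_0(x^l)-f^*|+\|f(x^l)^+\|\big)\to0$.*

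*Proof.* For a differentiable convex $\chi$, the trace function $\operatorname{tr}\chi(z)$ is convex with gradient $\chi'(z)$. Thus (3) and (4) hold in both cases.

Put $\omega_k=t_k^a$, $\kappa_k=t_{k-1}/\gamma_k$, $\mu_k=(\omega_k-\omega_{k-1})/\gamma_k$ and $z^k=\omega_ky^k=(\sigma^k)^{-a}$. Since $t^a$ is concave, $\mu_k$ is nonincreasing. For $k\ge2$,
$$-u^k=\sigma^k+\kappa_k(\sigma^k-\sigma^{k-1}).\tag{23}$$
Add (3) at $y^*$, multiplied by $\omega_k-\omega_{k-1}$, to (3) at $y^{k-1}$, multiplied by $\omega_{k-1}$. This gives
$$\omega_kF_k-\omega_{k-1}F_{k-1}\le-\mu_k\langle v^k-v^{k-1},y^*\rangle-\langle u^k,z^k-z^{k-1}\rangle .$$
The gradient of $\operatorname{tr}h$ at $z^k$ is $-\sigma^k$, so
$$\langle\sigma^k,z^k-z^{k-1}\rangle\le\operatorname{tr}h(z^{k-1})-\operatorname{tr}h(z^k).$$
Define
$$W_k=\omega_kF_k+\mu_k\langle v^k,y^*\rangle+\operatorname{tr}h(z^k),\qquad \Delta_k=\langle\sigma^k-\sigma^{k-1},z^{k-1}-z^k\rangle.$$
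The three terms of $W_k$ are nonnegative, and $W_1=W$. By (23) and the two inequalities above,
$$W_k+\kappa_k\Delta_k\le W_{k-1}.\tag{24}$$

Let $(\alpha_i,\xi_i)$ and $(\alpha_j',\xi_j')$ be orthonormal eigensystems of $\sigma^k$ and $\sigma^{k-1}$. Then
$$\Delta_k=\sum_{i,j}\langle\xi_i,\xi_j'\rangle^2(\alpha_i-\alpha_j')\big((\alpha_j')^{-a}-\alpha_i^{-a}\big)\ge0 .$$
Hence $\operatorname{tr}[(\sigma^k)^q]=p\operatorname{tr}h(z^k)\le pW$ for all $k$, and all these eigenvalues are at most $M=(pW)^{1/q}$. The same formula now gives
$$\Delta_k\ge aM^{-a-1}\|\sigma^k-\sigma^{k-1}\|^2.$$
By (23) and $\sigma^k\ge0$, we have $\|(u^k)^+\|\le\kappa_k\|\sigma^k-\sigma^{k-1}\|$. Summing (24) yields (22).

By Kronecker's lemma and the Cauchy–Schwarz inequality, the weighted means of $\|(u^l)^+\|$ tend to zero. Since $\mathcal U(v^k)=O(t_k^q)$, relations (18)–(20) give the assertion about $f_0$. ∎

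For constant $\gamma_k$, (22) shows that the indices with $\|f(x^k)^+\|\ge\varepsilon$ have a finite sum of reciprocals, of size $O(\varepsilon^{-2})$.

## 7 Sharpness of the Convergence Results

Counterexamples built from perturbations at successively smaller scales are familiar for central paths and related methods [6], [2]. Ours are constructed by prescribing the dual function.

Adding a linear function to $h$ changes neither the iterates $(x^k,y^k)$ nor the order. In this section we therefore assume $h'(1)=0$ and start at $y^0=(1,\dots,1)$, so that $v^0=0$.

**Lemma 3.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be convex, with bounded level sets in $\mathbb R^m_+$. There is a problem $(P)$ with $n=m$, $f(x)=x$ and coercive $f_0$ for which GALB is well defined, $\{x^k\}$ is bounded, and $-x^k\in\partial\Phi(y^k)$ for all $k\ge1$.*

*Proof.* Let $Q$ be a closed ball centered at $0$ whose interior contains $\{y\ge0:\Phi(y)\le\Phi(y^0)\}$. Put
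$$f_0(x)=\max_{y\in Q}\{-\langle y,x\rangle-\Phi(y)\}.$$
This function is finite, convex and coercive, and Slater's condition holds. Hence a saddle point exists, $S_P^*$ is bounded, and Proposition 1 applies.

By conjugate duality, $\psi=-\Phi$ on $Q$ and $\psi=-\infty$ elsewhere. Since $\psi(y^k)\ge\psi(y^0)$, each $y^k$ is interior to $Q\cap\mathbb R^m_+$. Then (3) gives $-x^k\in\partial\Phi(y^k)$. Finally, $\partial\Phi$ is bounded on $Q$. ∎

If $h$ is finite at zero, then $h(y)-h(0+)\le yh'(y)\le0$ for small $y$, so $yh'(y)\to0$. The same limit holds if $h$ has order $\beta>0$, since the derivative of $\log|yh'(y)|$ with respect to $\log y$ tends to $\beta$. Thus the next theorem covers all kernels admitted in Theorem 10 of [7], and all kernels of nonnegative order.

**Theorem 4.** *Suppose that $yh'(y)\to0$ as $y\to0^+$, or that $h$ has order $0$. Suppose also that $t_k\le\rho\,t_{k-1}$ for all $k\ge2$. Then there are $\eta>0$ and a problem as in Lemma 3 such that $\{k:f_m(x^k)=\eta\}$ has upper density at least $1/(2\rho)$.*

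*Proof.* Put $\Lambda=1+4\rho$ and $\eta=1/(8\rho\Lambda)$. For $A>0$, let
$$\delta(A)=\frac{\big(Y(2\Lambda^2A)-Y(3\Lambda^2A)\big)\big(Y(\Lambda A)-Y(2\Lambda A)\big)}{Y(\Lambda A)-Y(3\Lambda^2A)}>0 .$$
We choose an integer $M\ge1$ and positive sequences with $A_{j+1}>3\Lambda^2A_j$, $\theta_1\le1/2$ and $\theta_{j+1}\le\theta_j/2$, such that $T_j=A_j/\theta_j$ satisfies
$$2Y(T_j/2)<M\theta_j\,\delta(A_j).\tag{25}$$
This is possible in both cases:

- If $yh'(y)\to0$, then $sY(s)\to0$ as $s\to\infty$. Take $M=1$, choose the $A_j$, and then take each $\theta_j$ small.
- If $h$ has order $0$, Lemma 1(i) gives $\delta(A)/Y(A)\to\delta_0>0$ and $Y(A/(2\theta))/Y(A)\to2\theta$ as $A\to\infty$. Take $M>4/\delta_0$ and $\theta_j=2^{-j}$, and then take each $A_j$ large.

Let $\varphi_0$ be the continuous convex function which vanishes on $(-\infty,0]$, has slope $1$ to the right of $MY(A_1)$, and satisfies
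$$\varphi_0'(MY(s))=\begin{cases}2\theta_j,&A_j<s<2\Lambda A_j,\\ \theta_j,&2\Lambda A_j<s<A_{j+1}.\end{cases}$$
Replace $\varphi_0$ by its chord on each interval $[MY(3\Lambda^2A_j),\,MY(\Lambda A_j)]$. This gives a convex function $\varphi$. Each such interval contains one kink of $\varphi_0$, where the slope jumps by $\theta_j$. Therefore
$$(\varphi-\varphi_0)(MY(s))\ge M\theta_j\delta(A_j)\qquad(2\Lambda A_j\le s\le2\Lambda^2A_j).\tag{26}$$
With $m=M+1$ and $\xi=y_1+\dots+y_M$, apply Lemma 3 to
$$\Phi(y)=\max\{\varphi_0(\xi)+y_m,\ \varphi(\xi)-\eta y_m\}.$$

The first $M$ components of every subgradient agree, so $v_1^k=\dots=v_M^k$. The quotient $(v_1^k-v_1^{k-1})/\gamma_k$ is always positive. It is at most $2\theta_j$ if $v_1^k>A_j$, and at least $\theta_j$ if $v_1^k<A_{j+1}$. The upper bound gives $v_1^k\le A_j+2\theta_jt_k$. If $t_k\le4\rho\Lambda T_j$, this is at most $2\Lambda^2A_j<A_{j+1}$, so the lower bound applies to all steps up to $k$. Hence
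$$t_k/T_j\le v_1^k/A_j\le1+2t_k/T_j\qquad\text{if }t_k\le4\rho\Lambda T_j.\tag{27}$$

For $T\ge t_1$, the indices with $T\le t_k\le2\rho T$ have weight at least $T$, since the last one has $t_k>2T$. Let $j$ be large.

If $T_j\le t_k\le2\rho T_j$, then (27) gives $A_j\le v_1^k\le\Lambda A_j$. At these iterates $\varphi=\varphi_0$, so the first entry of $\Phi$ is strictly larger and $x_m^k=-1$.

Now suppose that $2\Lambda T_j\le t_k\le4\rho\Lambda T_j$. Since $x_m^l\le\eta$ for all $l$, we have $v_m^k\ge T_j-\eta t_k\ge T_j/2$. By (25), (26) and (27),
$$(1+\eta)y_m^k\le2Y(T_j/2)<(\varphi-\varphi_0)(MY(v_1^k)).$$
Thus the second entry of $\Phi$ is strictly larger, and $x_m^k=\eta$. These indices have weight at least $2\Lambda T_j$ and satisfy $t_k\le4\rho\Lambda T_j$. This gives the stated upper density. ∎

Next we show that the exceptional indices in Corollary 1(i) cannot be avoided when, for instance, the parameters are bounded.

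**Theorem 5.** *If $h$ has negative order and $\gamma_k/t_k\to0$, there is a problem as in Lemma 3, with $m=4$, such that $f_3(x^k)=1$ for infinitely many $k$.*

*Proof.* The fourth multiplier will act as a clock. At sparse times it triggers a rapid increase of the first multiplier, during which the third constraint is violated.

*Construction.* Fix $\nu\in(a,(1+a)/2)$ and put $\varepsilon_j=2^{-j-1}$. Choose $\delta_j\in(0,1)$ with $\delta_j^{\nu-a}\le\varepsilon_j/(50j)$, such that $\theta_j=\delta_j^\nu$ satisfies $\theta_{j+1}\le\theta_j/2$. Given $T_j>0$, put
$$\tau_j=Y(T_j),\qquad b_j=Y(\delta_jT_j),\qquad r_j=\theta_jb_j/(\varepsilon_j\tau_j),$$
and define the affine functions
$$\begin{aligned}B_j^1&=\varepsilon_j(y_4-\tau_j)+20\theta_j(b_j-2y_1),\\ B_j^2&=\varepsilon_j(y_4-\tau_j)-20\theta_jy_1,\\ B_j^3&=\varepsilon_j(2y_4-4\tau_j)+\theta_jy_1 .\end{aligned}$$
We choose $T_j$ inductively so that $r_j\le1/(25j)$. This makes all three functions negative at the origin. Once $T_i$ has been chosen for $i<j$, there is $R_j\ge1$ with the following property.

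**(I)** Let $i<j$, $y>0$ and $y_4\le Y(R_j)$. Then $B_i^1,B_i^2<0$. If also $y_1\le Y(R_j)$, then $B_i^3<0$.

Using Lemma 1(i) and $\gamma_k/t_k\to0$, take $T_j$ so large that $\tau_j\le\tau_{j-1}/10$ (for $j\ge2$) and
$$\tfrac12\delta_j^{-a}\le b_j/\tau_j\le2\delta_j^{-a},\qquad R_j+\max\{\gamma_k:t_{k-1}\le T_j\}\le\delta_jT_j/j.\tag{28}$$
The required bound on $r_j$ follows.

Put $\Psi_j=\max\{0,B_j^1,B_j^3\}$ and $\hat\Psi_j=\max\{\Psi_j,B_j^2\}$, and define
$$\Phi(y)=y_2+y_3+y_4+\max\Big\{\sum_j\Psi_j,\ \sum_j\hat\Psi_j+2(y_2-y_3)\Big\}.\tag{29}$$
The series converge, since their terms vanish at $0$ and have summable Lipschitz constants. Since $\Phi\ge y_2+y_3+y_4+\Psi_1$, Lemma 3 applies.

Call one of $0,B_j^1,B_j^2,B_j^3$ *active* if it attains the maximum in $\Psi_j$ or in $\hat\Psi_j$. We have
$$B_j^3-B_j^1=\varepsilon_j(y_4-3\tau_j)+\theta_j(41y_1-20b_j),\qquad B_j^2-B_j^1=20\theta_j(y_1-b_j).$$
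For $y>0$ these identities give two more properties.

**(II)** If $y_4>(3+20r_j)\tau_j$, then only $B_j^3$ is active among the functions of index $j$.

**(III)** If $j$ is large, $y_1\le3b_j$ and $\frac32\tau_j\le y_4<(3-103r_j)\tau_j$, then $B_j^1>\max\{0,B_j^3\}$.

By (II), the tails of both series are affine near each $y>0$. Thus the sum and maximum rules apply to $g^k=-x^k\in\partial\Phi(y^k)$. They give
$$(g_2^k,g_3^k)=(1+2\lambda_k,\ 1-2\lambda_k),$$
where $\lambda_k\in[0,1]$ is the coefficient of the second entry in (29). They also show that $(g_1^k,g_4^k-1)$ is a sum over $j$ of convex combinations of gradients of active functions.

In particular $\{g_1^k\}$ is bounded and $1\le g_4^k\le2$. Since $v^k=v^{k-1}+\gamma_kg^k$,
$$v_2^k+v_3^k=2t_k,\qquad v_2^k-v_3^k=4\sum_{l\le k}\gamma_l\lambda_l.\tag{30}$$
If $\lambda_k>0$, then $y_2^k<y_3^k$, and so $B_i^2>\Psi_i$ at $y^k$ for some $i$.

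We now let $j\to\infty$ and omit the subscript $j$. Put $c=3^{-1/a}$. By Lemma 1(i), the value $y_4=(3+o(1))\tau$ corresponds to $v_4=(c+o(1))T$. The value $y_4=\frac32\tau$ corresponds to $v_4\ge(2c+o(1))T$. As long as $y_4^k\ge\tau$, (II) shows that the terms of index greater than $j$ contribute between $0$ and $\theta$ to $g_1^k$, and cannot cause $\lambda_k>0$. We distinguish three consecutive phases.

*Phase 1: $y_4^k>(3+20r)\tau$.* This phase has weight between $(c/2-o(1))T$ and $(c+o(1))T$. The initial steps with $v_4^k<R$ have weight at most $R=o(\delta T)$. At the other steps, (I) and (II) give $\lambda_k=0$ and $g_1^k\ge\theta$. They also give $g_1^k\le2\theta$ unless $v_1^k<R$. Since $\delta\le\theta$, at the end of the phase we have
$$(c/2-o(1))\,\theta T\le v_1^k\le(2c+o(1))\,\theta T.\tag{31}$$

*Phase 2: $(3-103r)\tau\le y_4^k\le(3+20r)\tau$.* This phase has weight $o(T)$. Since $g_1^k\ge-40\theta$, the value $v_1^k$ stays above $R$, and so $g_1^k\le2\theta$. Thus (31) persists. As $\delta=o(\theta)$, we have $y_1^k<b$, whence $\lambda_k=0$.

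*Phase 3: $\frac32\tau\le y_4^k<(3-103r)\tau$.* This phase has weight at least $(c/2-o(1))T$. By (28), each step changes $v_1$ by $o(\delta T)$. The values $y_1=2b$ and $y_1=3b$ correspond to $v_1\sim2^{-1/a}\delta T$ and $v_1\sim3^{-1/a}\delta T$. Hence $y_1^{k-1}<2b$ implies $y_1^k\le3b$ and $v_1^k\ge R$. For such steps, (I) and (III) give $g_1^k\le-19\theta$.

In view of (31) and $19c/2>2c$, this cannot continue through the whole phase. So the phase contains a first index $\bar k$ with $y_1^{\bar k}\ge2b$, and $y_1^{\bar k}\le3b$.

Up to $\bar k$, a step of Phase 3 with $\lambda_k>0$ must have $y_1^k>b$, and thus $0<v_1^k<\delta T$. Since $v_1$ decreases at rate at least $19\theta$, these steps have weight $O(\delta T/\theta)$. By (30),
$$v_2^{\bar k}-v_3^{\bar k}=O(\delta^{1-\nu}T),\qquad v_2^{\bar k}+v_3^{\bar k}=2t_{\bar k},\qquad cT/3\le t_{\bar k}\le T.$$
Lemma 1(i) gives $y_3^{\bar k}-y_2^{\bar k}=O(\delta^{1-\nu}\tau)$. On the other hand, by (III) and (28), at $y^{\bar k}$ we have
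$$\hat\Psi_j-\Psi_j\ge20\theta b\ge10\,\delta^{\nu-a}\tau .$$
Since $1-\nu>\nu-a$, the second entry in (29) is strictly larger at $y^{\bar k}$ for large $j$. Thus $\lambda_{\bar k}=1$ and $x_3^{\bar k}=1$. Finally, $\bar k\to\infty$ as $j\to\infty$. ∎

Together, these results classify the kernels which have an order, for parameter sequences with a finite limiting growth ratio.

**Corollary 2.** *Let $h$ have order $\beta$, and let $t_k/t_{k-1}\to\rho\in[1,\infty)$. Consider all runs of GALB on problems with a saddle point and bounded $S_P^*$.*

i) *The limit $t_k^{-1}\sum_{l\le k}\gamma_l\operatorname{dist}(x^l,S_P^*)\to0$ holds for all such runs if and only if $\beta<0$.*

ii) *All cluster points of $\{x^k\}$ are optimal for all such runs if and only if $\beta<0$ and $\rho>1$.*

*Proof.* We have $\gamma_k/t_k\to1-1/\rho$, and the ratios $t_k/t_{k-1}$ are bounded. Sufficiency follows from Proposition 1(ii) and Corollary 1. Necessity follows from Theorems 4 and 5, whose primal sequences are bounded. ∎

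We have not proved convergence of the whole sequence $\{y^k\}$ for kernels of negative order. Nor do we claim that the primal iterates select one point of $X^*$ when that set is not a singleton.

## 8 Examples of Generalized Augmented Lagrangians of Negative Order

**Example 1:** $h(y)=1/y$, of order $-1$. The iteration is
$$x^k\in\operatorname{argmin}_x\Big\{f_0(x)-\frac2{\gamma_k}\sum_{i=1}^m\sqrt{(y_i^{k-1})^{-2}-\gamma_kf_i(x)}\Big\},$$
$$y_i^k=\frac{y_i^{k-1}}{\sqrt{1-\gamma_k(y_i^{k-1})^2f_i(x^k)}},$$
where the minimand is $+\infty$ if a radicand is negative. Theorems 2 and 3 both apply. When $S_P^*$ is bounded, $X^*$ consists of the solutions which maximize $\sum_i\sqrt{-f_i(x)}$.

**Example 2:** $h(y)=y^2/2+1/y$, also of order $-1$. For every real $s$, $Y(s)$ is the positive root of $y^3+sy^2=1$, and $U(s)=h(Y(s))+sY(s)$ is analytic. The minimand in (1) is finite on $\mathbb R^n$ and has the same differentiability as the data.

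**Example 3:** $h(y)=y\log y+\varepsilon y^{-p}$ with $p>0$, and constant $\gamma_k$. For $\varepsilon=0$ this is the exponential multiplier method. By Theorem 4, it can violate a constraint by a fixed amount on a set of iterations of positive upper density. For every $\varepsilon>0$ the kernel has order $-p$, and Theorem 2 excludes this behavior.
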